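\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\title{On Chance-Constraint Tightening under I.I.D. Disturbances with Two Known Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic predictive control with two known disturbance moments usually tightens a half-space chance constraint by Cantelli's inequality, i.e., by a multiple of the Euclidean norm of the disturbance response. This rule is exact for the class of uncorrelated disturbances, yet the disturbances are commonly assumed to be independent and identically distributed (i.i.d.). This paper determines what the stronger assumption is worth under affine policies. We show that, as the risk level tends to zero, the Euclidean norm is replaced by a weak $\ell^2$ quasi-norm, with an error bound independent of horizon and dimension. For scalar disturbances, almost every finite response, and sufficiently small risk, we find the worst-case violation probability in closed form. For stabilizing linear feedback on an extended state of dimension $n_z$ and risk levels $\eps\le0.1$, the largest ratio of the squared Cantelli back-off to the squared i.i.d. back-off has order $\min\{n_z,1/(\eps\ln(1/\eps))\}$. We also give convex sufficient constraints. An example shows that the i.i.d. assumption changes the optimal controller.
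\end{abstract}

\section{Introduction}
If only the mean and the covariance of a disturbance are known, chance constraints can be imposed for all distributions with these moments. For a half-space and an affine policy, this yields a second-order cone constraint \cite{CE}, which is widely used in stochastic predictive control \cite{Farina,PF}. Pan, Ou, and Faulwasser \cite{POF} combine it with Polynomial Chaos Expansions (PCE) to obtain a data-driven output-feedback scheme.

That scheme assumes i.i.d. disturbances and sets this information aside twice. First, its optimal control problem guards against all uncorrelated sequences. Second, past disturbances are projected onto a stochastic germ of constant dimension, whereas \cite{POF2} keeps separate basis functions for each of them. The two steps fit together because the constraints see the stochastic PCE coefficients only through Euclidean norms. It is thus natural to ask how much constraint margin is lost when one forgets that all disturbances have the same law.

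Extremal tails of independent sums have been studied since \cite{HS,Samuels}, mostly for nonnegative variables with given means; see \cite{LMS,SW} for later progress. Unweighted sums with given mean and variance are considered in \cite{LP}.\footnote{The bound stated in Eq.~(3.2) of the arXiv version of \cite{LP} decays like $t^{-2N}$ for $N$ summands. For $N\ge2$, this is incompatible with Theorem~\ref{thm:risk} below, and we do not use it.} For Wasserstein balls with i.i.d. structure, \cite{Kharitenko} gives a hierarchy of convex upper bounds. For summands with \emph{given} laws, tails are estimated in \cite{FN,HM} by separating the largest summand from the rest, an idea on which we also rely. Counting functions of weights and weak $\ell^p$ spaces appear in the limit theory of weighted sums \cite{JOP,MP}. To our knowledge, the sharp leading term of the worst-case tail over a common unknown law has not been determined for unequal weights, nor has it been related to the order of a system.

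The present paper does both. Its contributions are as follows:
i) we identify the leading term of the worst-case violation probability for all square-summable responses and vector-valued disturbances, and we determine the required back-off within a universal factor for all $\eps\le0.1$.
ii) for scalar disturbances and almost every finite response, we prove that an explicit two-point law is the worst case at all sufficiently large margins.
iii) we determine, up to universal constants, the largest loss of the Cantelli rule under stabilizing linear feedback. The upper bound persists if a variance-optimal feedback is replaced by any time-invariant linear policy of no larger cost.
iv) we derive convex constraints on the PCE coefficients that are safe for all i.i.d. disturbances with the given moments.

\subsubsection*{Notation}
The set $\mathcal D(0,I)$ contains the random vectors with zero mean and identity covariance. For sequences $g,h$ in $\R^{n_\eta}$, we write $\langle g,h\rangle\doteq\sum_jg_j^\top h_j$ and $\|h\|^2\doteq\langle h,h\rangle$. The scalar sequence of $l$-th components of $h$ is $h^l$, and $x_+\doteq\max\{x,0\}$.

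\section{Preliminaries}
As in \cite{POF}, consider the AutoRegressive system with eXtra input (ARX)
\begin{equation}\label{eq:arx}
Y_k=\Phi Z_k+DU_k+W_k,\qquad Z_{k+1}=\widetilde AZ_k+\widetilde BU_k+\widetilde EW_k .
\end{equation}
The extended state $Z_k$ stacks the last $T_{\rm ini}$ inputs and outputs. It has dimension $n_z=T_{\rm ini}(n_u+n_y)$, and $Y_k=\widetilde E^\top Z_{k+1}$. The input $U_k$ may depend on disturbances up to time $k-1$.

\begin{assumption}[I.i.d. disturbances]\label{ass:iid}
We have $W_k=\mathsf M_w\eta_k$ with known $\mathsf M_w\in\R^{n_y\times n_\eta}$. The germs $\eta_k\in\mathcal D(0,I)$ are i.i.d., and their common law is unknown.
\end{assumption}

For a measured initial condition and an affine policy, every constrained input or output has the form $m+S$, where
\begin{equation}\label{eq:S}
S=\sum_{j\ge1}X_j,\qquad X_j\doteq h_j^\top\eta_j,
\end{equation}
after relabeling the germs. The mean $m$ and the \emph{response} $h$ are the PCE coefficients of this variable. We allow infinite responses with $\|h\|<\infty$ in order to cover stationary operation.

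\begin{definition}[Worst-case risk and back-off]
For $t>0$ and $\eps\in(0,1/2)$, let
\[
F(h,t)\doteq\sup\Prob[S\ge t],\qquad q(h,\eps)\doteq\inf\{t>0\,|\,F(h,t)\le\eps\},
\]
where the supremum is over all laws admitted by Assumption~\ref{ass:iid}.
\end{definition}

The constraint $\Prob[m+S\le1]\ge1-\eps$ holds for all these laws if and only if $m+q(h,\eps)\le1$. If the germs are merely uncorrelated, the exact condition is instead
\begin{equation}\label{eq:cantelli}
m+\sigma(\eps)\|h\|\le1,\qquad\sigma(\eps)\doteq\sqrt{(1-\eps)/\eps},
\end{equation}
cf. \cite[Thm.~3.1]{CE} and \cite[Lem.~3]{POF}. It corresponds to Cantelli's bound $\|h\|^2/(\|h\|^2+t^2)$ on the risk. Our task is to compare $q(h,\eps)$ with $\sigma(\eps)\|h\|$. The usual moment duality does not apply directly, since $\Prob[S\ge t]$ is nonlinear in the common law.

\section{Worst-Case Risk under I.I.D. Disturbances}
\subsection{A Weak Norm of the Response}
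A rare violation is typically caused by one large disturbance. The function
\[
n_h(x)\doteq\#\{j\,|\,h_j^\top x\ge1\},\qquad x\in\R^{n_\eta},
\]
counts the time instants at which a disturbance of value $x$ would use up a unit margin.

\begin{definition}[Weak norm]
For $\|h\|<\infty$, let
\begin{equation}\label{eq:kappa}
\kappa(h)^2\doteq\inf\{\tr M\,|\,M\succeq0,\ n_h(x)\le x^\top Mx\ \ \forall x\in\R^{n_\eta}\}.
\end{equation}
\end{definition}

For $n_\eta=1$, let $h^\pm_{(i)}$ be the $i$-th largest of the numbers $(\pm h_j)_+$. Then
\begin{equation}\label{eq:scalar}
\kappa(h)^2=\sup_{x\ne0}\frac{n_h(x)}{x^2}=\max_{i\ge1,\ \pm}\ i\,\big(h^\pm_{(i)}\big)^2 .
\end{equation}
Thus $\kappa$ is the weak $\ell^2$ quasi-norm, applied to each sign separately. In the scalar case, it equals $\|h\|$ only if all nonzero entries coincide.

\begin{lemma}[Properties of $\kappa$]\label{lem:kappa}
Let $0<\|h\|<\infty$ and $\kappa=\kappa(h)$.
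\begin{itemize}
\item[i)] We have $\sum_l\kappa(h^l)^2\le\kappa^2\le\|h\|^2$. If $h$ has one nonzero entry, then $\kappa=\|h\|$.
\item[ii)] For $s>0$, every random vector $\zeta$ with $\E[\zeta\zeta^\top]\preceq I$ satisfies
\begin{equation}\label{eq:count}
\sum_j\Prob[h_j^\top\zeta\ge s]\le\kappa^2/s^2 .
\end{equation}
\item[iii)] For $s\ge\kappa$, equality in \eqref{eq:count} is approached arbitrarily closely by such vectors with $\Prob[\zeta\ne0]\le\kappa^2/s^2$.
\end{itemize}
\end{lemma}
Appendix~A contains the proof.

\subsection{Risk Bounds Independent of the Horizon}
\begin{theorem}[Worst-case risk]\label{thm:risk}
Let Assumption~\ref{ass:iid} hold, let $0<\|h\|<\infty$, and write $\kappa=\kappa(h)$.
\begin{itemize}
\item[i)] For all $t>0$ and all integers $p\ge4$,
\begin{equation}\label{eq:upper}
F(h,t)\le\frac p{p-2}\,\frac{\kappa^2}{t^2}+\frac{p(p-1)}4\,\frac{\|h\|^4}{t^4}.
\end{equation}
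\item[ii)] For all $t>0$,
\begin{equation}\label{eq:law}
\left|F(h,t)-\frac{\kappa^2}{t^2}\right|\le7\left(\frac{\|h\|}t\right)^{8/3}.
\end{equation}
In particular, $q(h,\eps)/\sigma(\eps)\to\kappa$ as $\eps\to0$.
\item[iii)] For all $\eps\in(0,0.1]$,
\begin{equation}\label{eq:order}
\frac13\le\frac{q(h,\eps)}{\max\big\{\kappa/\sqrt\eps,\ \|h\|\sqrt{\ln(1/\eps)}\big\}}\le9 .
\end{equation}
\end{itemize}
\end{theorem}
We prove the theorem in Appendix~B. By \eqref{eq:order}, the Euclidean norm carries only a factor of Gaussian size, while the large factor $\eps^{-1/2}$ applies to $\kappa$.

\begin{corollary}[Several unknown laws]\label{cor:groups}
Let the independent germs be split into finitely many groups, each with its own dimension and its own unknown common law. Then Theorem~\ref{thm:risk} holds with $\kappa^2=\sum_G\kappa(h_G)^2$, where $h_G$ is the response to group $G$.
\end{corollary}
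\begin{proof}
Besides independence and $\kappa\le\|h\|$, Appendix~B uses only statements ii) and iii) of Lemma~\ref{lem:kappa}. Apply them to each group with the same $s$ and add the results.
\end{proof}

\begin{remark}[Independence alone]
If finitely many independent germs may all have different laws, as in \cite[Rem.~3]{POF}, the corollary gives $\kappa=\|h\|$. The Cantelli rule is then exact to leading order, because each law can place its rare value just where its own coefficient causes a violation. A common law cannot do so for all coefficients at once.
\end{remark}

\subsection{The Exact Worst Case}
\begin{assumption}[Non-degenerate response]\label{ass:generic}
We have $n_\eta=1$ and $h\in\R^N$. The function $n_h(x)/x^2$ has a unique maximizer $x_\star$. Moreover, $x_\star h(A)\ne1$ for all index sets $A$ with $|A|\ge2$, where $h(A)\doteq\sum_{j\in A}h_j$.
\end{assumption}
For $h\neq0$, every maximizer is of the form $1/h_j$. Hence the assumption holds for all $h$ outside a finite union of hyperplanes. Since $F(x_\star h,|x_\star|t)=F(h,t)$, we may normalize $x_\star=1$.

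\begin{theorem}[Extremal two-point law]\label{thm:exact}
Let Assumptions~\ref{ass:iid} and~\ref{ass:generic} hold with $x_\star=1$, and set $H\doteq\sum_jh_j$. There exists $t_0$, depending on $h$, such that for all $t\ge t_0$
\begin{equation}\label{eq:exact}
F(h,t)=\Pi(r)\doteq\sum_{A:\,h(A)\ge1}r^{|A|}(1-r)^{N-|A|},
\end{equation}
where
\[
r=\frac1{1+b^2},\qquad b=\frac{t+\sqrt{t^2+4(H-1)}}2 .
\]
The worst case is attained by the law with mass $r$ at $b$ and mass $1-r$ at $-1/b$.
\end{theorem}
The proof is deferred to Appendix~C. For $N=1$, formula \eqref{eq:exact} is Cantelli's bound.

\section{The Price of Covariance-Based Tightening}
\subsection{Responses of Finite Order}
By \eqref{eq:scalar} and Lemma~\ref{lem:kappa}~i), a response of length $N$ satisfies $\|h\|^2\le2(1+\ln N)\kappa(h)^2$. The response $h_j=j^{-1/2}$ attains this order, so the loss of \eqref{eq:cantelli} is unbounded as the horizon grows. The next lemma shows that a finite state dimension limits it.

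\begin{lemma}[Weak norm and system order]\label{lem:hankel}
Let $g_j^\top=c^\top A^{j-1}B$, $j\ge1$, where $A\in\R^{n\times n}$ is Schur stable and $B\in\R^{n\times n_\eta}$. Then every square-summable $h$ satisfies
\begin{equation}\label{eq:hankel}
\langle g,h\rangle^2\le288\,n\,\|g\|^2\kappa(h)^2 .
\end{equation}
\end{lemma}
The proof in Appendix~D uses a weighted Hankel matrix. Its Hilbert--Schmidt norm is the Euclidean norm of the response, while its operator norm is controlled by $\kappa$. Notice that \eqref{eq:hankel} involves no stability margin and that $h$ need not have finite order.

\subsection{Stationary Closed Loops}
Consider the policies $U_k=\sum_{j\ge1}L_j\eta_{k-j}$ whose input and output impulse responses are square-summable. We call them \emph{linear policies}. They form an affine space, on which the stationary cost $J\doteq\E[Y_k^\top QY_k+U_k^\top RU_k]$ with $Q,R\succeq0$ is convex.

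Fix a constrained variable $a^\top U_k$ or $a^\top Y_{k-1}$. Let $U_k=KZ_k$ with $A_K\doteq\widetilde A+\widetilde BK$ Schur stable. The stationary response of the variable is
\begin{equation}\label{eq:g}
g_j^\top=c^\top A_K^{j-1}\widetilde E\mathsf M_w,\qquad c=K^\top a\ \text{ or }\ c=\widetilde Ea .
\end{equation}
We call $K$ \emph{variance-optimal} if no linear policy of cost at most $J(K)$ gives this variable a smaller variance. This holds, for instance, if $K$ minimizes $J$ plus a positive multiple of the variance, which is a linear-quadratic design. Such a gain is the best choice at its cost under the Cantelli rule.

\begin{theorem}[Order of the loss]\label{thm:price}
Let Assumption~\ref{ass:iid} hold, let $\eps\in(0,0.1]$, and set
\[
\Lambda\doteq\min\left\{n_z,\ \frac1{\eps\ln(1/\eps)}\right\}.
\]
There is a universal constant $C$ such that the following statements hold.
\begin{itemize}
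\item[i)] For every system \eqref{eq:arx} and every stabilizing $K$, the response \eqref{eq:g} satisfies, with $h=g$,
\begin{equation}\label{eq:price}
\|g\|^2\le288\,n_z\,\kappa(h)^2,\qquad\sigma(\eps)^2\|g\|^2\le C\Lambda\,q(h,\eps)^2 .
\end{equation}
\item[ii)] If $K$ is variance-optimal, then \eqref{eq:price} holds for the response $h$ of every linear policy of cost at most $J(K)$.
\item[iii)] For every $n_z\ge2$, there are a system with $n_\eta=1$, a stabilizing $K$, and an output constraint, all independent of $\eps$, such that $g\ne0$ and
\[
\|g\|^2\ge\frac{n_z}{18}\,\kappa(g)^2,\qquad\sigma(\eps)^2\|g\|^2\ge\frac\Lambda C\,q(g,\eps)^2 .
\]
\end{itemize}
\end{theorem}
Appendix~E gives the proof. We have not optimized the constants.

\begin{remark}[Cost of a constant PCE dimension]
Suppose that the latest $N$ disturbances are kept and all older ones are merged into one germ, of which only membership in $\mathcal D(0,I)$ is recorded. Even if the merging preserves the covariance, Corollary~\ref{cor:groups} shows that the leading risk coefficient becomes
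\[
\kappa(g_1,\dots,g_N)^2+\sum_{j>N}\|g_j\|^2
\]
instead of $\kappa(g)^2$. For every fixed $N$, the systems in Appendix~E can be chosen such that the last sum is arbitrarily close to $\|g\|^2$. Hence the merging alone can inflate this coefficient by a factor of order $n_z$. By \eqref{eq:price}, it cannot do worse.
\end{remark}

\subsection{Convex Constraints on the PCE Coefficients}
In the optimal control problem of \cite{POF}, a constrained variable reads $V=m+h_0^\top\xi+\sum_{j=1}^Nh_j^\top\eta_j$. Here $\xi\in\mathcal D(0,I)$ is the germ of the initial condition, and $m$, $h_0$, and $h=(h_1,\dots,h_N)$ are linear in the decision variables.

\begin{proposition}[Safe convex tightening]\label{pro:convex}
Let Assumption~\ref{ass:iid} hold and let $\xi$ be independent of the disturbances. Fix an integer $p\ge4$ and a permutation $\pi$ of $\{1,\dots,N\}$. With $t\doteq1-m>0$ and auxiliary variables $M=M^\top$ and $r$, the constraints
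\begin{subequations}
\begin{gather}
\tr M\le r,\qquad\begin{bmatrix}M&h_j\\h_j^\top&r/\pi(j)\end{bmatrix}\succeq0,\quad j=1,\dots,N,\label{eq:lmi}\\
\frac p{p-2}\,\frac{r^2+\|h_0\|^2}t+\frac{p(p-1)}4\,\frac{(\|h_0\|^2+\|h\|^2)^2}{t^3}\le\eps t\label{eq:persp}
\end{gather}
\end{subequations}
are convex and imply $\Prob[V\le1]\ge1-\eps$.
\end{proposition}
\begin{proof}
The terms on the left of \eqref{eq:persp} are perspectives of convex functions. From \eqref{eq:lmi} we get $\pi(j)h_jh_j^\top\preceq rM$. If $n_h(x)=i\ge1$, one of the counted indices has $\pi(j)\ge i$, so that $i\le\pi(j)(h_j^\top x)^2\le r\,x^\top Mx$. Thus $\kappa(h)^2\le r\tr M\le r^2$. Now apply \eqref{eq:upper} via Corollary~\ref{cor:groups}, with $\xi$ as a group of its own.
\end{proof}
For $n_\eta=1$, one may replace \eqref{eq:lmi} by the linear inequalities $-r/\sqrt{\pi^-(j)}\le h_j\le r/\sqrt{\pi^+(j)}$. By \eqref{eq:scalar}, they hold for some pair of permutations $\pi^\pm$ exactly if $\kappa(h)\le r$.

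\begin{remark}[Closed-loop use]
In indirect-feedback schemes with a fixed gain and zero initial error \cite{Hewing}, the error response at each time is a truncation of \eqref{eq:g}. Truncation increases neither $\kappa$ nor the Euclidean norm. Hence a back-off computed offline from \eqref{eq:upper} is valid in closed loop at all times. We make no closed-loop claim for gains that are re-optimized online.
\end{remark}

\section{Example}
Consider $Y_k=\varphi Y_{k-1}+U_k+W_k$ with $\varphi>1$ and unit disturbance variance. We ask how much input margin is needed to stabilize this system. A policy $U_k=-\sum_{j\ge1}h_jW_{k-j}$ with $\|h\|<\infty$ has a square-summable output response exactly if
\begin{equation}\label{eq:stab}
\sum_{j\ge1}h_j\varphi^{-j}=1 .
\end{equation}
We compare three schemes by their leading risk coefficients.

Scheme I) uses the Cantelli rule. It minimizes $\|h\|$ subject to \eqref{eq:stab}, which gives $g_j=(\varphi^2-1)\varphi^{-j}$, i.e., $U_k=-(\varphi-1/\varphi)Y_{k-1}$. Its coefficient is $\|g\|^2=\varphi^2-1$.

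Scheme II) keeps this controller and uses the i.i.d. back-off. By \eqref{eq:scalar}, its coefficient is $\kappa(g)^2=(\varphi^2-1)^2\max_ii\varphi^{-2i}$.

Scheme III) minimizes $\kappa(h)$. The rearrangement inequality, \eqref{eq:scalar}, and \eqref{eq:stab} give
\[
\kappa(h)\ge\Big(\sum_{j\ge1}j^{-1/2}\varphi^{-j}\Big)^{-1}.
\]
Rescaled truncations of $h_j=j^{-1/2}$ approach this bound. Thus the power law $j^{-1/2}$ takes the place of the exponential response.

Table~\ref{tab} evaluates these formulas. Its last column follows by comparing the sum with $\int_0^\infty x^{-1/2}\varphi^{-x}\,dx=\sqrt{\pi/\ln\varphi}$.

\begin{table}[h]
\caption{Leading risk coefficients relative to Scheme I).}\label{tab}
\centering
\begin{tabular}{lcccc}
\toprule
Scheme&$\varphi=2$&$\varphi=1.1$&$\varphi=1.01$&$\varphi\downarrow1$\\
\midrule
II&0.75&0.40&0.37&$1/e$\\
III (infimum)&0.51&0.26&0.19&$1/(2\pi)$\\
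\bottomrule
\end{tabular}
\end{table}

For Scheme II) with $\varphi=1.1$, bound \eqref{eq:upper} with $p=6$ certifies $q(g,10^{-2})\le8.5\|g\|$. With $p=12$, it certifies $q(g,10^{-3})\le23.5\|g\|$. The corresponding Cantelli factors are $9.95$ and $31.6$. At the level $\eps=0.1$ used in \cite{POF}, bound \eqref{eq:upper} does not improve on Cantelli in this example. The next result shows that for slow loops the true factor nevertheless falls from $3$ to below $1.86$.

\begin{proposition}[Slow first-order loops]\label{pro:slow}
Let Assumption~\ref{ass:iid} hold with $n_\eta=1$, and let $h_j(\rho)=\sqrt{1-\rho^2}\,\rho^{j-1}$. For $\eps\in(0,1/6]$,
\[
\limsup_{\rho\uparrow1}q(h(\rho),\eps)\le\sqrt{4/(9\eps)-1}.
\]
\end{proposition}
It is proved in Appendix~F.

\section{Conclusions}
Under affine policies and i.i.d. disturbances with two known moments, the worst-case risk of a half-space constraint is governed, to leading order, by a weak $\ell^2$ quasi-norm of the response. For stabilizing linear feedback, the Cantelli rule overstates the leading term by a factor of order at most $n_z$, and this order is attained. The same loss can arise solely from merging past disturbances into a germ of constant dimension.

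The exact worst case at moderate risk levels remains open, as do the best constants in Theorem~\ref{thm:price}. So does the closed-loop analysis of the new constraints with gains optimized online.

\section*{Appendix}
\subsection*{A. Proof of Lemma~\ref{lem:kappa}}
\noindent\textbf{Assertion i):} The matrix $\sum_jh_jh_j^\top$ is feasible in \eqref{eq:kappa}. Testing any feasible $M$ on the $l$-th coordinate axis gives $\kappa(h^l)^2\le M_{ll}$. Testing it on $x=h_j/\|h_j\|^2$ for $h_j\neq0$ gives $\tr M\ge\|h_j\|^2$.

\noindent\textbf{Assertion ii):} The sum equals $\E[n_h(\zeta/s)]$, which is at most $\tr M/s^2$ for every feasible $M$.

\noindent\textbf{Assertion iii):} For $P\succeq0$, let $\phi(P)$ be the supremum of $\sum_i\lambda_in_h(x_i)$ over all finite families with $\lambda_i\ge0$ and $\sum_i\lambda_ix_ix_i^\top\preceq P$. This function is concave and positively homogeneous. It is finite, since $\phi(P)\le\tr(MP)$ for every feasible $M$.

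Let $M_\star$ be a supergradient of $\phi$ at the interior point $I$. Testing with $P=0$ and $P=2I$ gives $\tr M_\star=\phi(I)$, and thus $\phi(P)\le\tr(M_\star P)$ for all $P\succeq0$. In particular,
\[
0\le n_h(x)\le\phi(xx^\top)\le x^\top M_\star x .
\]
Hence $M_\star$ is feasible and $\phi(I)=\kappa^2$.

Take a nearly optimal family for $P=I$ and discard the points with $n_h(x_i)=0$. Then $\sum_i\lambda_i\le\kappa^2\le s^2$. The vector $\zeta$ that equals $sx_i$ with probability $\lambda_i/s^2$, and zero otherwise, has the required properties.\hfill$\square$

\subsection*{B. Proof of Theorem~\ref{thm:risk}}
\noindent\textbf{Assertion i):} Let $f(y)\doteq\min\{y_+,1\}^p$. Let $f_1(y)\doteq py^{p-1}$ on $[0,1)$ and $f_1(y)\doteq0$ elsewhere. We claim that for all $a,b\in\R$
\begin{equation}\label{eq:two}
f(a+b)\le f(a)+f(b)+af_1(b)+bf_1(a)+\binom p2a^2b^2 .
\end{equation}
By symmetry, let $a\le b$. There are four cases.
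\begin{itemize}
\item If $b\le0$, all terms except the last one vanish.
\item If $b\ge1$, then $f(b)=1$ and all other terms on the right are nonnegative.
\item If $a\le0<b<1$, the Taylor remainder of $y_+^p$ at $b$ is at most $\binom p2b^{p-2}a^2\le\binom p2a^2b^2$.
\item Let $0<a\le b<1$. If $a+b\le1$, use $\binom pi\le\binom p2\binom{p-4}{i-2}$ for $2\le i\le p-2$. It gives
\[
\sum_{i=2}^{p-2}\binom pia^ib^{p-i}\le\binom p2a^2b^2(a+b)^{p-4},
\]
and \eqref{eq:two} follows from the binomial theorem. If $a+b>1$, divide $a$ and $b$ by $a+b$. This decreases the right side and leaves the left side equal to one.
\end{itemize}

We apply \eqref{eq:two} to $a=X_1+\dots+X_{j-1}$ and $b=X_j$. The terms containing $f_1$ have zero mean by independence. Summing over $j$ and using that $f$ is bounded and continuous, we obtain
\[
\Prob[S\ge t]\le\E[f(S/t)]\le\sum_j\E[f(X_j/t)]+\binom p2\frac{\|h\|^4}{2t^4}.
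\]
By \eqref{eq:count}, the remaining sum satisfies
\[
\sum_j\E[f(X_j/t)]=\int_0^1pu^{p-1}\sum_j\Prob[X_j\ge ut]\,du\le\frac p{p-2}\frac{\kappa^2}{t^2}.
\]

\noindent\textbf{Laws with smaller covariance:} For the lower bounds we use that $F(h,t)\ge\Prob[S>t]$ also holds for centered i.i.d. germs with covariance $\Sigma\preceq I$. Indeed, add to each germ an independent vector that is $\mathcal N(0,(I-\Sigma)/\delta)$ with probability $\delta$ and zero otherwise. The new germs are admissible. The first $N$ added terms all vanish with probability at least $1-N\delta$, and the others have total variance at most $\sum_{j>N}\|h_j\|^2$. Hence the change in $S$ tends to zero in probability as $\delta\to0$.

\noindent\textbf{Assertion ii):} Put $y\doteq(\|h\|/t)^{2/3}$, so that $\kappa^2/t^2\le y^3$ and the right side of \eqref{eq:law} is $7y^4$. The claim is trivial for $y>1$, so let $y\le1$. The choice $p=\lceil1/y\rceil+3$ satisfies $2/(p-2)\le2y$ and $p(p-1)/4\le5/y^2$. Thus \eqref{eq:upper} gives $F(h,t)\le\kappa^2/t^2+7y^4$.

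For the converse, take i.i.d. copies $\zeta_j$ of a vector from Lemma~\ref{lem:kappa}~iii) with $s=t(1+2y)$. Let $\mu\le y^3$ be the left side of \eqref{eq:count}, and set $\eta_j=\zeta_j-\E[\zeta_j]$. The Cauchy--Schwarz inequality gives $|h_j^\top\E[\zeta_j]|\le\|h\|\kappa/s\le ty$. Hence each event
\[
\{h_j^\top\zeta_j\ge s\}\cap\{S-X_j>-ty\}
\]
implies $S>t$. Its two parts are independent, and the second has probability at least $1-y$ by Chebyshev's inequality. Bonferroni's inequality yields
\[
F(h,t)\ge\mu(1-y)-\mu^2/2\ge\mu(1-3y/2).
\]
Letting $\mu\to\kappa^2/s^2$ gives $F(h,t)\ge(1-6y)\kappa^2/t^2\ge\kappa^2/t^2-6y^4$. This proves \eqref{eq:law}. The limit of $q$ follows because $F(h,\cdot)$ is nonincreasing and $t^2F(h,t)\to\kappa^2>0$.

\noindent\textbf{Assertion iii), lower bound:} For $s>t\ge\kappa$, take $\zeta_j$ and $\mu\le1$ from Lemma~\ref{lem:kappa}~iii), and multiply the $\zeta_j$ by independent random signs. With probability at least $1-e^{-\mu}\ge\mu/2$, there is a first index with $h_j^\top\zeta_j\ge s$. Given all $\zeta_j$, its sign is positive and the remaining sum is nonnegative with probability at least $1/4$.

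Letting $\mu\to\kappa^2/s^2$ and $s\downarrow t$, we get $F(h,t)\ge\kappa^2/(8t^2)$ for $t\ge\kappa$. As $\eps<1/8$, this implies $q(h,\eps)\ge\kappa/\sqrt{8\eps}$.

Next, let $z\doteq\frac13\sqrt{\ln(1/\eps)}>\frac12$. Gaussian germs give
\[
F(h,z\|h\|)\ge(2\pi)^{-1/2}e^{-(z+1)^2/2}>e^{-9z^2}=\eps ,
\]
so that $q(h,\eps)\ge z\|h\|$.

\noindent\textbf{Assertion iii), upper bound:} We truncate as in \cite{FN}. Set
\[
L\doteq\ln(2/\eps)\ge2,\qquad b\doteq\kappa e^{L/2},\qquad\theta\doteq L/\max\{b,\|h\|\sqrt L\}.
\]
By \eqref{eq:count}, some $X_j$ reaches $b$ with probability at most $\eps/2$. The variables $X_j'\doteq\min\{X_j,b\}$ have nonpositive means and second moments at most $\|h_j\|^2$. We use the elementary bounds
\[
e^u\le1+u+4u^2+\int_4^{\max\{u,4\}}e^v\,dv\quad(u\in\R),\qquad
\int_4^u\frac{e^v}{v^2}\,dv\le\frac{2e^u}{u^2}\quad(u\ge4).
\]
Together with \eqref{eq:count} and Fatou's lemma, they give
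\[
\ln\E\big[e^{\theta\sum_jX_j'}\big]\le4\theta^2\|h\|^2+\kappa^2\theta^2\int_4^{\max\{\theta b,4\}}\frac{e^v}{v^2}\,dv
\le4L+\frac{2\kappa^2e^{\theta b}}{b^2}\le5L .
\]
Therefore $\Prob[S\ge6L/\theta]\le\eps/2+e^{-L}=\eps$. Since $L\le2\ln(1/\eps)$ and $6\sqrt2<9$, the claim follows.\hfill$\square$

\subsection*{C. Proof of Theorem~\ref{thm:exact}}
Under the stated law, let $A$ be the set of germs equal to $b$. Then $S=t+(b+1/b)(h(A)-1)$, so this law has risk $\Pi(r)$. It remains to show that no law does better.

\noindent\textbf{Step 1: Partition.} Let $n_\star\doteq n_h(1)=\kappa(h)^2$ and $\|h\|_1\doteq\sum_j|h_j|$. Fix $0<\delta\le1/(24n_\star)$ such that $\delta\|h\|_1<|h(A)-1|$ whenever $h(A)\ne1$.

The function $n_h(z)/z^2$ is upper semicontinuous, vanishes near zero, and tends to zero at infinity. By uniqueness of its maximizer, there is $\gamma>0$ such that $n_h(z)\le(n_\star-2\gamma)z^2$ for $|z-1|\ge\delta/2$. Choose $\delta'\in(0,\delta)$ so small that $\tau\doteq1-\delta'\|h\|_1$ satisfies $\tau\ge1-\delta/2$ and $(n_\star-2\gamma)/\tau^2\le n_\star-\gamma$. Define
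\[
\mathbb B\doteq[-\delta't,\delta't],\qquad\mathbb J\doteq[(1-\delta)t,(1+\delta)t],\qquad\mathbb X\doteq\R\setminus(\mathbb B\cup\mathbb J).
\]
By construction,
\begin{equation}\label{eq:gap}
n_h(x/(\tau t))\le(n_\star-\gamma)x^2/t^2\qquad\forall x\in\mathbb X .
\end{equation}

For an admissible law $\nu$, put
\[
\beta\doteq\nu(\mathbb B),\quad u\doteq\nu(\mathbb J),\quad u'\doteq\nu(\mathbb X),\quad\theta\doteq\int_{\mathbb X}x^2\,d\nu .
\]
Let $m$ and $v$ be the mean and the variance of $\nu$ conditioned on $\mathbb B$. All $O(\cdot)$ and $o(\cdot)$ terms below refer to $t\to\infty$ and are uniform in $\nu$. The moment conditions give
\[
t^2u\le2,\quad u'=O(\theta/t^2),\quad\int_{\mathbb X}x\,d\nu=O(\theta/t),\quad m=O(1/t),
\]
as well as $\beta=1-O(t^{-2})$ and $v\le1/\beta$.

\noindent\textbf{Step 2: Risk bound.} If $\eta_j\in\mathbb X$ and all other germs lie in $\mathbb B$, then $S\ge t$ requires $h_j\eta_j\ge\tau t$. By \eqref{eq:gap}, these outcomes contribute at most $(n_\star-\gamma)\theta/t^2$. All other outcomes with a germ in $\mathbb X$ have total probability $O(\theta/t^4)$. If $u=0$, no further outcome contributes, and we are done because $t^2\Pi(r)\to n_\star$. So let $u>0$.

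If no germ lies in $\mathbb X$, let $A$ be the set of germs in $\mathbb J$. Then $|S/t-h(A)|\le\delta\|h\|_1$, so $S\ge t$ requires $h(A)\ge1$. Outcomes with $h(A)\ge1$ have total probability at most $\Pi(u)$, but some of them miss the threshold.

To quantify this, fix $j$ with $h_j=1$ and condition on $A=\{j\}$. Then $S-\eta_j$ has mean $(H-1)m$ and variance at most $w\doteq\|h\|^2v$. The deficit $\Delta\doteq(t-(H-1)m-\eta_j)_+$ is at most $2\delta t$ for large $t$. By Cantelli's inequality, $S<t$ has conditional probability at least
\[
\phi\doteq\E\big[\Delta^2/(\Delta^2+w)\,\big|\,\eta_j\in\mathbb J\big],\qquad0/0\doteq0 .
\]
Altogether,
\begin{equation}\label{eq:risk}
\Prob[S\ge t]\le\Pi(u)-\beta^{N-1}u\phi+(n_\star-\gamma+o(1))\,\theta/t^2 .
\end{equation}

\noindent\textbf{Step 3: Variance budget.} Let $\bar\Delta$ and $\mu$ be the means of $\Delta$ and $\eta_j$ conditioned on $\eta_j\in\mathbb J$. By the Cauchy--Schwarz inequality, $\bar\Delta^2\le\phi(2\delta t\bar\Delta+w)$. Hence
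\begin{equation}\label{eq:deficit}
\bar\Delta\le2\delta t\phi+\sqrt{\phi w}\le3\delta t\phi+w/(4\delta t).
\end{equation}
With $G\doteq\mu-m$, the first two moments of $\nu$ yield
\begin{gather}
m+uG=u'm-\int_{\mathbb X}x\,d\nu=O(\theta/t),\label{eq:m1}\\
u(1-u)G^2\le(1-u)m^2+u\mu^2\le1-\beta v-\theta+u'm^2.\label{eq:m2}
\end{gather}
Moreover, $\bar\Delta\ge t-Hm-G$ by the definition of $\Delta$. Combining this with \eqref{eq:deficit} and \eqref{eq:m1} gives
\[
G(1-Hu)\ge t(1-e),\qquad e\doteq3\delta\phi+C_1(v+\theta)/t^2,
\]
with a constant $C_1>0$ that depends only on $h$. For large $t$, we have $e\le1$ and $\psi(u)\doteq u(1-u)/(1-Hu)^2\le2u$. Thus $t^2\psi(u)(1-2e)\le u(1-u)G^2$, and \eqref{eq:m2} gives
\begin{align}
t^2\psi(u)&\le1-\beta v-\theta+u'm^2+4e\,t^2u\nonumber\\
&\le1-(1-o(1))\theta+12\delta\phi\,t^2u .\label{eq:budget}
\end{align}
In the last step, $-\beta v$ absorbs the term of order $v/t^2$.

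\noindent\textbf{Step 4: Comparison.} A direct calculation shows $t^2\psi(r)=1$. Since $\Pi'(0)=n_\star$ and $\psi'(0)=1$, Cauchy's mean value theorem gives
\[
\Pi(u)-\Pi(r)=(n_\star+o(1))(\psi(u)-\psi(r)).
\]
Inserting this and \eqref{eq:budget} into \eqref{eq:risk}, we arrive at
\[
t^2\big(\Prob[S\ge t]-\Pi(r)\big)\le(12\delta n_\star-1+o(1))\,\phi\,t^2u-(\gamma-o(1))\,\theta .
\]
As $12\delta n_\star\le1/2$, both terms are nonpositive for all large $t$, uniformly in $\nu$.\hfill$\square$

\subsection*{D. Proof of Lemma~\ref{lem:hankel}}
First, let $n_\eta=1$. For $a\ge0$, define $d_a>0$ by $d_a^2=4^{-a}\binom{2a}a$. Then $d_a^2\le(a+1)^{-1/2}$. The numbers $d_a^2$ are the Taylor coefficients of $(1-z)^{-1/2}$, so $\sum_{a+b=j}d_a^2d_b^2=1$ for all $j\ge0$. Consequently, the weighted Hankel matrices
\[
\mathcal G(h)\doteq[d_ad_bh_{a+b+1}]_{a,b\ge0}
\]
satisfy $\tr(\mathcal G(g)^\top\mathcal G(h))=\langle g,h\rangle$; see \cite{Peller} for background on such matrices. Since $g_{a+b+1}=(c^\top A^a)(A^bB)$, the rank of $\mathcal G(g)$ is at most $n$. Its nuclear norm is therefore at most $\sqrt n\|g\|$, and
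\begin{equation}\label{eq:nuclear}
|\langle g,h\rangle|\le\sqrt n\,\|g\|\,\|\mathcal G(h)\|_{\rm op}.
\end{equation}

We show $\|\mathcal G(h)\|_{\rm op}\le12\sqrt2\,\kappa(h)$. Up to the constant, this follows from O'Neil's inequalities in Lorentz spaces \cite{ONeil}; we give a direct Schur test. Scale $h$ such that $2\kappa(h)^2=1$. Then $E_s\doteq\{j\,|\,|h_j|\ge s\}$ has at most $s^{-2}$ elements.

Put $\omega(z)\doteq\max\{1,z^{-3/4}\}$ and $\omega_a(s)\doteq\omega((a+1)s^2)$. Writing $|h_j|=\int_0^\infty1_{E_s}(j)\,ds$ and using the Cauchy--Schwarz inequality, we obtain $|x^\top\mathcal G(h)y|^2\le\mathcal I(x)\mathcal I(y)$, where
\[
\mathcal I(x)\doteq\sum_ax_a^2d_a^2\int_0^\infty\frac1{\omega_a(s)}\sum_{b:\,a+b+1\in E_s}\omega_b(s)\,ds .
\]
Since $\omega$ is nonincreasing, the inner sum is at most $s^{-2}\int_0^1\omega(z)\,dz=4s^{-2}$. Furthermore,
\[
\int_0^\infty\frac{ds}{s^2\omega_a(s)}=\sqrt{a+1}\int_0^\infty\frac{\min\{1,z^{3/2}\}}{z^2}\,dz=3\sqrt{a+1}.
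\]
Hence $\mathcal I(x)\le12\|x\|^2$. Together with \eqref{eq:nuclear}, this proves the scalar case.

For general $n_\eta$, we apply the scalar case to each component. The Cauchy--Schwarz inequality and Lemma~\ref{lem:kappa}~i) give
\[
|\langle g,h\rangle|\le\sqrt{288n}\sum_l\|g^l\|\kappa(h^l)\le\sqrt{288n}\,\|g\|\kappa(h).\tag*{$\square$}
\]

\subsection*{E. Proof of Theorem~\ref{thm:price}}
\noindent\textbf{Assertions i) and ii):} We may assume $g\ne0$. In case ii), every convex combination of the two policies has cost at most $J(K)$. Thus $\|g+\lambda(h-g)\|\ge\|g\|$ for $\lambda\in[0,1]$, which implies
\[
\langle g,h\rangle\ge\|g\|^2,\qquad\|h\|\ge\|g\|.
\]
Both inequalities are trivial in case i). Lemma~\ref{lem:hankel} with $n=n_z$ now gives the first part of \eqref{eq:price}. By \eqref{eq:order},
\[
q(h,\eps)^2\ge\frac{\|g\|^2}{9\eps}\max\Big\{\frac1{288n_z},\ \eps\ln\frac1\eps\Big\}\ge\frac{\sigma(\eps)^2\|g\|^2}{2592\,\Lambda}.
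\]

\noindent\textbf{Assertion iii):} We imitate the response $j^{-1/2}$ by exponentials on geometrically spaced time scales, a standard device \cite{BM}. Let $n=n_z-1$, fix any integer $i_0\ge0$, and let $i$ range over $i_0+1,\dots,i_0+n$. Take $T_{\rm ini}=n_u=1$, $K=0$, and the $n$ outputs
\[
Y_k^i=\rho_iY_{k-1}^i+2^{-i}\rho_i\eta_k,\qquad\rho_i\doteq\exp(-4^{-i}).
\]
The sum of the outputs has the response $g_j=\sum_i2^{-i}\rho_i^j$. With $z_i\doteq2^{-i}\sqrt j$, we have
\[
\sqrt j\,g_j=\sum_iz_ie^{-z_i^2}\le2\sum_i\int_{z_i/2}^{z_i}e^{-z^2}dz\le\sqrt\pi .
\]
Hence $\kappa(g)^2\le\pi$. Dropping the positive cross terms gives
\[
\|g\|^2\ge\sum_i\frac{4^{-i}}{\exp(2\cdot4^{-i})-1}\ge\frac n{4(\sqrt e-1)}\ge\frac{\pi n}9\ge\frac{n_z}{18}\kappa(g)^2 .
\]
By \eqref{eq:order} and $\sigma(\eps)^2\ge0.9/\eps$, we obtain
\[
q(g,\eps)^2\le\frac{81\cdot18\,\|g\|^2}{\eps\Lambda}\le\frac{1620\,\sigma(\eps)^2\|g\|^2}\Lambda .
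\]
Thus $C=2592$ serves for all assertions. Finally, $g_j\le2^{-i_0}$, so any fixed number of entries carries a vanishing share of $\|g\|^2$ as $i_0\to\infty$.\hfill$\square$

\subsection*{F. Proof of Proposition~\ref{pro:slow}}
A real random variable $S$ is self-decomposable if, for each $c\in(0,1)$, it has the law of $cS'+T$ with $S'$ a copy of $S$ and $T$ independent of $S'$. We use two published results. Every self-decomposable law is unimodal \cite{Yamazato}. A centered unimodal variable with variance $v$ satisfies $\Prob[S\ge t]\le\frac49\frac v{v+t^2}$ for $t>0$ with $t^2\ge5v/3$ \cite{MS}.

Fix $t>\sqrt{4/(9\eps)-1}\ge\sqrt{5/3}$. Choose $\rho_n\uparrow1$ and admissible laws whose sums $S_n$ satisfy
\[
\Prob[S_n\ge t]\to\limsup_{\rho\uparrow1}F(h(\rho),t).
\]
The $S_n$ are centered and have unit variance. Along a subsequence, they converge in law to a centered $S$ with variance at most one.

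Given $c\in(0,1)$, choose integers $m_n$ with $\rho_n^{m_n}\to c$. Splitting the sum after $m_n$ terms gives $S_n=T_n+\rho_n^{m_n}S_n'$. Since the germs are i.i.d., $S_n'$ is a copy of $S_n$ that is independent of $T_n$. The $T_n$ have second moments at most one, so they converge in law along a further subsequence. Hence $S$ is self-decomposable.

The portmanteau theorem and the two cited results give
\[
\limsup_{\rho\uparrow1}F(h(\rho),t)\le\Prob[S\ge t]\le\frac4{9(1+t^2)}<\eps .
\]
Thus $q(h(\rho),\eps)\le t$ for all $\rho$ close to one.\hfill$\square$

\end{document}
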